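\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\sign}{\operatorname{sign}}

\title{Memorizing Gaussians with linearly many parameters takes $\log^*$ gradient steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

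\begin{abstract}
We show that the number of randomly labeled Gaussians in $\reals^d$ that a depth two network with $q\le d^{1-\Omega(1)}$ hidden neurons can memorize in $T$ gradient steps is $\Theta\left(dq/\ln^{(T)}(d)\right)$. Here $\ln^{(T)}$ is the $T$ times iterated logarithm and $T\le\log^*(d)-O(1)$. In particular, $\log^*(d)\pm O(1)$ steps are necessary and sufficient to memorize $m$ examples with $O(m)$ parameters. The impossibility result holds for every optimizer that sees the inputs through forward and backward passes. A block coordinate gradient method matches it for the ReLU and the absolute value. For the absolute value, and widths from $\ln^4(d)$ up to a small power of $d$ that depends on $T$, so does plain gradient descent from orthogonal initialization.
\end{abstract}

\section{Introduction}

A function $h$ memorizes the examples $(\x_1,y_1),\ldots,(\x_m,y_m)\in\reals^d\times\{\pm1\}$ if $y_ih(\x_i)>0$ for all $i$. For points in general position, a depth two network with $O(m+d)$ parameters that does so can be built by solving linear systems \cite{baum,bubeck}. For gradient methods, guarantees near this size are known for the quadratic activation \cite{ge}, and, with poly-logarithmic overhead, in the kernel regime \cite{daniely19,mz,bombari}. The work closest to ours is that of Daniely \cite{daniely20}. He showed that {\em one} gradient step from orthogonal initialization lets $q$ hidden neurons memorize $dq/\log^4(d)$ randomly labeled Gaussians. One-step learning rules have also been studied for associative memories \cite{mceliece,kim26}.

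That result raises two questions. Is the logarithmic overhead a true price of training quickly? If so, how many steps does it take to remove it? In this paper we find the trade-off between the number of steps and the size of the network. One step needs over-parameterization by a factor of order $\ln(d)$, two steps need $\ln\ln(d)$, three steps need $\ln\ln\ln(d)$, and so on. Gradient descent achieves this, and no choice of loss, step size, initialization or optimizer does better.

\paragraph{Main Results.} Throughout, $\x_i\sim\cn(0,I_d)$, the labels are uniform in $\{\pm1\}$, and all are independent. Asymptotic notation refers to $d\to\infty$, and the number of steps $T\ge1$ may depend on $d$. We write $\ln^{(T)}$ for the $T$-fold composition of $\ln$, and $\log^*(d)$ for the least $T$ with $\ln^{(T)}(d)\le1$.

Our first result concerns the network of \cite{daniely20} with the absolute value activation,
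\[
h_W(\x)=\frac1{\sqrt q}\sum_{j=1}^qa_j\left|\inner{\bw_j,\x}\right|,
\]
where $a_j\in\{\pm1\}$ are fixed and $\sum_ja_j=0$. We start from any $W_0\in\reals^{q\times d}$ with orthonormal rows, chosen independently of the data. The matrix $W_{t+1}$ is obtained from $W_t$ by a full batch gradient step, of size $\eta_tm/d$, on the average of the hinge loss $(\tau_t-y_ih_W(\x_i))_+$.

\begin{theorem}\label{thm:gd}
There is a universal constant $\kappa>0$ for which the following holds. Suppose that $\ln^{(T)}(d)\ge1$,
\[
\ln^4(d)\le q\le d^{\kappa5^{-T}}\qquad\text{and}\qquad d\le m\le\frac{\kappa\,dq}{\ln^{(T)}(d)}.
\]
Then there are $\eta_t$ and $\tau_t$, depending only on $d,q,m,T$, such that w.p.\ $1-o(1)$ we have $y_ih_{W_T}(\x_i)\ge1$ for all $i\in[m]$.
\end{theorem}

For the converse, let $X\in\reals^{m\times d}$ be the matrix with rows $\x_i$. A {\em forward pass} is a query $V\mapsto XV$, and a {\em backward pass} is a query $C\mapsto X^\top C$. A {\em $(T,r)$-optimizer} is a randomized algorithm, with unlimited computation, that knows the labels and accesses $X$ only by adaptively chosen passes. It makes at most $T$ backward passes, each with at most $r$ columns. In each of the periods before, between and after them, it makes forward passes with at most $r$ columns in total. It then outputs $\bw_1,\ldots,\bw_q\in\reals^d$. It {\em succeeds} if there exist real numbers $a_j,b_j$ for which
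\begin{equation}\label{eq:net}
\x\mapsto b_0+\sum_{j=1}^qa_j\sigma\left(\inner{\bw_j,\x}+b_j\right)
\end{equation}
memorizes the examples.

The gradient w.r.t.\ $W$ of any function of $XW^\top$ costs one forward and one backward pass. Hence $T$ steps of gradient descent or SGD form a $(T,q)$-optimizer. This remains true with arbitrary losses, step sizes and data-independent initialization, when both layers are trained, and with any processing of the gradients, as in momentum, Adam or Muon.

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1)$ and a piecewise polynomial activation $\sigma$ with finitely many pieces. Suppose that $q\le r\le d^{1-\delta}$ and
\[
\ln^{(T)}(d)>\frac{27}{\delta}\left(1+\frac{dq}m\right).
\]
Then every $(T,r)$-optimizer succeeds w.p.\ $o(1)$.
\end{theorem}

Theorem \ref{thm:gd} covers fewer widths than \cite{daniely20}, which allows $q$ up to $d$. A block coordinate gradient method shows that theorem \ref{thm:lower} is tight also for the remaining widths, and for the ReLU.

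\begin{theorem}\label{thm:block}
Let $\sigma$ be the ReLU or the absolute value. Suppose that $\ln^{(T)}(d)\ge1$, $4\le q\le d$ and $m\le\kappa dq/\ln^{(T)}(d)$. Then, for large $d$, there is an efficient $(T,q)$-optimizer that succeeds w.p.\ at least $0.99$.
\end{theorem}

Thus, as long as $\ln^{(T)}(d)$ exceeds a constant, $T$ steps memorize $\Theta(dq/\ln^{(T)}(d))$ examples. When $m$ is a small constant times $dq$, the optimal number of steps is $\log^*(d)\pm O(1)$.

The reason for the iterated logarithm is that, for a single example, a backward pass acts as one use of a Gaussian channel. The example's own gradient is the signal, the other gradients are the noise, and the signal energy, averaged over the examples, is $O(dq/m)$. A forward pass is noiseless feedback. If an $\epsilon$ fraction of the examples is still wrong, all the energy can be spent on them, and the error becomes exponentially small in a power of $1/\epsilon$.

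Such tower-like decay is classical for Gaussian channels with feedback \cite{zigangirov,gallager}, and it also occurs in belief propagation \cite{hajek}. We make the analogy rigorous using Gaussian conditioning \cite{bolthausen,bm}, in the manner of state evolution for first order methods \cite{cmw,ccm}. Theorem \ref{thm:lower} is a matrix-vector query lower bound (cf.\ \cite{simchowitz}), proved by removing one round at a time as in \cite{linial}. Theorem \ref{thm:block} uses fresh coordinates in each round, as in the perceptron algorithm of Kim and Roche \cite{kr}, and nearly cancelling pairs of neurons, as in \cite{daniely19,bubeck}.

\paragraph{Open Questions}
We do not know whether plain gradient descent attains the trade-off for all widths up to $d$, or for the ReLU. Our margins and step sizes change with time, and the best rate for a fixed loss and step size is open. It is also open to prove a lower bound for $q\ge d$, where one forward pass reveals $X$ and a more restricted model is needed.

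\section{Proof of theorem \ref{thm:gd}}

\subsection{Some Gaussian Facts}

A standard Gaussian vector or matrix is one with independent $\cn(0,1)$ entries. We use Hoeffding's inequality for sub-gaussian variables and the following bounds, all of which appear in \cite{vershynin}.

\begin{fact}\label{fact:tails}
If $\g$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\Pr(|f(\g)-\E f(\g)|\ge u)\le2e^{-u^2/2}$. For $n\ge k$, w.p.\ at least $1-2e^{-u^2/2}$ all singular values of a standard Gaussian $n\times k$ matrix are within $\sqrt k+u$ of $\sqrt n$.
\end{fact}

\begin{fact}[Gaussian conditioning \cite{bolthausen,bm}]\label{fact:cond}
Suppose that $X$ is probed by adaptive forward and backward passes. Let $P$ and $Q$ be the orthogonal projections on the spans of the columns queried so far in forward and in backward passes, respectively. Given the history, $(I-Q)X(I-P)$ is distributed as $(I-Q)X'(I-P)$, where $X'$ is an independent copy of $X$. Hence, on an enlarged probability space:
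\begin{enumerate}
\item If the next query $V$ has orthonormal columns and $PV=0$, then $(I-Q)XV=(I-Q)G$.
\item If the next query $U$ has orthonormal columns and $QU=0$, then $(I-P)X^\top U=(I-P)\Gamma$.
\end{enumerate}
Here $G$ and $\Gamma$ are standard Gaussian matrices that are independent of the history, and are then added to it.
\end{fact}

\subsection{A Process for a Single Example}\label{sec:process}

Let $\alpha=\frac m{dq}$ and $L_t=\ln^{(T-t)}(d)$, so that $L_{t+1}=e^{L_t}$, $L_T=d$ and $\alpha\le\kappa/L_0$. We may assume that $L_0\ge L^*$ for a large universal constant $L^*$. Otherwise, we use only the first $T'$ steps, where $T'$ is maximal with $\ln^{(T')}(d)\ge L^*$, and divide $\kappa$ by $e^{L^*}$. We set
\begin{equation}\label{eq:schedule}
\eta_t=50\sqrt{L_t},\qquad\epsilon_0=1,\qquad\text{and for $t\ge1$,}\quad\epsilon_t=L_t^{-10},\quad\mu_t=2-\sum_{s=1}^{t-1}L_s^{-1/2}\in[1,2].
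\end{equation}
Step $t$ will act on an $\epsilon_t$ fraction of the examples, which includes all those with margin below $\mu_t$. Note that $q\ge L_t^4$ for $t<T$, that $\alpha\ge1/q$, and that $T\le\log^*(d)$.

For $\z\in\reals^q$ let $H(\z)=\frac1{\sqrt q}\sum_ja_j|z_j|$, so that $h_W(\x)=H(W\x)$. We use the convention $\sign(0)=1$, so $\nabla H(\z)$ is always a unit vector. Denote $\|\z\|_*=\sqrt q\|\z\|_\infty\ge\|\z\|$, and
\[
\psi_t(\z,y)=\eta_t\,1[yH(\z)<\tau_t]\,y\nabla H(\z).
\]
For random vectors in $\reals^q$ we write $(\bu,\bv)=\E\inner{\bu,\bv}$ and $\|\bu\|_{L^2}=(\bu,\bu)^{1/2}$.

We now define an ideal process, which will approximate the pre-activations of one example. Let $y$ be a uniform sign and let $\g^0,\ldots,\g^T\sim\cn(0,I_q)$, all independent. Put $\z^0=\f^0=\g^0$ and $\tau_0=\infty$. For $t\ge1$, let $\tau_t$ be the largest number with $\Pr(yH(\z^t)<\tau_t)=\epsilon_t$. Let $\bc^t=\psi_t(\z^t,y)$, let $\bu^0,\ldots,\bu^t$ be the Gram--Schmidt orthonormalization of $\bc^0,\ldots,\bc^t$ w.r.t.\ $(\cdot,\cdot)$, and put
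\begin{equation}\label{eq:ideal}
\f^{t+1}=\g^{t+1}+\frac{\bu^t}{\sqrt\alpha},\qquad\z^{t+1}=\z^t+\sum_{s=0}^{t+1}\theta_{t,s}\f^s,\qquad\theta_{t,s}=\alpha(\f^s,\bc^t).
\end{equation}
Denote $\rho_t=\|\bc^t\|_{L^2}=\eta_t\sqrt{\epsilon_t}$.

\begin{lemma}\label{lem:basic}
The process is well defined up to time $T$. Furthermore:
\begin{enumerate}
\item The Gram matrix of $\bc^0/\rho_0,\ldots,\bc^{T-1}/\rho_{T-1}$ has its spectrum in $[1/2,2]$.
\item For $t\ge1$, the margin $yH(\z^t)$ and each coordinate of $\z^t$ have densities bounded by $q^4$.
\item If each of $\bu,\bv$ is one of the vectors $\g^s,\bc^s$, then $\E\bu\bv^\top=\frac{(\bu,\bv)}qI$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\bc^0,\ldots,\bc^t$ are defined. For $s<s'\le t$ we have
\[
\frac{|(\bc^s,\bc^{s'})|}{\rho_s\rho_{s'}}\le\sqrt{\epsilon_{s'}/\epsilon_s}\le10^{-(s'-s)},
\]
so the first part holds for these vectors by Gershgorin's theorem. In particular $\bu^t$ is defined, and $\theta_{t,t+1}=\sqrt\alpha(\bu^t,\bc^t)\ge\sqrt\alpha\rho_t/2\ge q^{-3}$. Now $\z^{t+1}$ is the sum of $\theta_{t,t+1}\g^{t+1}$ and a function of $y,\g^0,\ldots,\g^t$. Conditioning on everything but one coordinate of $\g^{t+1}$ gives the second part for $\z^{t+1}$. Hence $\tau_{t+1}$ and $\bc^{t+1}$ are defined.

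For the third part, consider the signed permutations of $\reals^q$ whose underlying permutation maps $(a_j)_j$ to itself or to its negative. Apply such a map to all the $\g^s$, and in the second case also negate $y$. This preserves their joint law and the function $yH(\z)$. By induction, it applies the same map to every vector of the process. Hence $\E\bu\bv^\top$ commutes with all these maps. They include all sign changes and act transitively on the coordinates, so $\E\bu\bv^\top$ is a scalar matrix.
\end{proof}

Since $\sum_{s\le t}(\bu^s,\bc^t)\bu^s=\bc^t$ and $(\g^{t+1},\bc^t)=0$, we can rewrite \eqref{eq:ideal} as
\begin{equation}\label{eq:split}
\z^{t+1}=\z^t+\bc^t+\xi^t+\sum_{s<t}\lambda_{t,s}\bc^s,
\end{equation}
where the vector $\xi^t$ and the numbers $\lambda_{t,s}$ are defined by
\[
\xi^t=\sum_{s=0}^{t+1}\theta_{t,s}\g^s,\qquad\sum_{s<t}\lambda_{t,s}\bc^s=\sqrt\alpha\sum_{s=1}^t(\g^s,\bc^t)\bu^{s-1}.
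\]
The three increments in \eqref{eq:split} are the example's own gradient, Gaussian noise, and a reaction to its earlier gradients. We next show that the last two are small. Let $\zeta^t=\g^0+\sum_{s<t}\xi^s$. The coordinates of $\xi^t$ are i.i.d.\ centered Gaussians, and we denote their standard deviation by $v_t$.

\begin{lemma}\label{lem:small}
We have $v_0\le10^{-3}$. For $1\le t<T$ we have $v_t\le L_t^{-3}$ and $\sum_{s<t}|\lambda_{t,s}|\eta_s\le L_t^{-3}$. In particular, the coordinates of each $\zeta^t$ have standard deviation in $[0.9,1.1]$.
\end{lemma}
\begin{proof}
Let $\beta_t=\left(\sum_{s\le t}(\g^s,\bc^t)^2\right)^{1/2}$. By the definition of $\theta_{t,s}$,
\[
v_t\le\sqrt\alpha\rho_t+\alpha\beta_t.
\]
Since $\beta_0=\eta_0|\E yH(\g^0)|=0$, we get $v_0\le50\sqrt\kappa\le10^{-3}$.

Let $t\ge1$ and assume the lemma for earlier times. By \eqref{eq:split}, $\|\z^t-\zeta^t\|_*\le\sum_{s<t}(\eta_s+1)\le M$, where $M=2\eta_{t-1}$. There is a linear combination $\gamma$ of $\g^0,\ldots,\g^t$, with a unit vector of coefficients, for which $\beta_t=(\gamma,\bc^t)$. We have
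\[
\left|\inner{\gamma,\nabla H(\z^t)}\right|\le\left|\frac1{\sqrt q}\sum_ja_j\gamma_j\sign(\zeta^t_j)\right|+\frac2{\sqrt q}\sum_j|\gamma_j|\,1\left[|\zeta_j^t|\le M/\sqrt q\right].
\]
The pairs $(\gamma_j,\zeta_j^t)$ are i.i.d.\ and jointly Gaussian. The first sum has mean zero, as $\sum_ja_j=0$, and variance at most $1$. The second has variance at most $4$. Its mean is $O(M)$, since $\E[|\gamma_j|\mid\zeta_j^t]\le1+2|\zeta^t_j|$ and $\zeta_j^t$ has bounded density. By Cauchy--Schwarz,
\[
\beta_t\le O(\rho_tM)=O\left(L_t^{-9/2}\sqrt{\ln(L_t)}\right)\le L_t^{-4}.
\]
This gives $v_t\le L_t^{-3}$. Finally, $\left\|\sum_{s<t}\lambda_{t,s}\bc^s\right\|_{L^2}\le\beta_t$, so lemma \ref{lem:basic} gives $\sum_s\lambda_{t,s}^2\rho_s^2\le2\beta_t^2$. Hence
\[
\sum_{s<t}|\lambda_{t,s}|\eta_s\le\sqrt2\beta_t\Big(\sum_{s<t}\epsilon_s^{-1}\Big)^{1/2}\le2L_t^{-4}\ln^5(L_t)\le L_t^{-3}.\qedhere
\]
\end{proof}

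The next lemma gives the exponential gain of each step. It allows arbitrary small errors, so that we can apply it both to the ideal process and to gradient descent.

\begin{lemma}\label{lem:margin}
For every $t<T$ there is an event $\cg_t$, determined by $\g^0,\ldots,\g^{t+1}$, with $\Pr(\cg_t)\ge1-\epsilon_{t+1}$ and the following property. Suppose that $t=0$ or $\tau_t\ge\mu_t$. Let $\hat\z^0=\g^0$, and for $s\le t$ let
\begin{equation}\label{eq:robust}
\hat\z^{s+1}=\hat\z^s+\psi_s(\hat\z^s,y)+\xi^s+\e^s,\qquad\|\e^s\|_*\le1/L_s.
\end{equation}
Then on $\cg_t$ we have $yH(\hat\z^{t+1})\ge\mu_{t+1}$.
\end{lemma}
\begin{proof}
Call $j\in[q]$ {\em unstable} if $|\zeta_j^t|\le|\xi_j^t|+2\eta_t/\sqrt q$, and let $\phi$ be the fraction of unstable coordinates. Let $\cg_t$ be the event that
\[
\phi\le v_t+\frac2{L_t},\qquad|H(\zeta^{t+1})|\le\frac{\eta_t}8,\qquad\text{and, if $t\ge1$,}\quad|H(\zeta^{t+1})-H(\zeta^t)|\le\frac1{L_t}.
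\]
Write $\xi_j^t=\chi\zeta_j^t+\xi'_j$ with $\xi'_j$ independent of $\zeta_j^t$. Then $|\chi|\le0.01$, so an unstable $j$ satisfies $0.99|\zeta_j^t|\le|\xi_j'|+2\eta_t/\sqrt q$. This has probability at most $v_t+2\eta_t/\sqrt q\le v_t+1/L_t$. By Hoeffding's inequality, the first condition fails w.p.\ at most $e^{-2q/L_t^2}\le e^{-2L_t^2}$. Since $H$ is $1$-Lipschitz and $\E H(\zeta^{t+1})=0$, the second fails w.p.\ at most $2e^{-15L_t}$. The difference in the third has mean zero, and is a sum of independent terms bounded by $|\xi_j^t|/\sqrt q$. It is thus $O(v_t)$-sub-gaussian, and the third condition fails w.p.\ at most $2e^{-\Omega(L_t^4)}$. Altogether, $\cg_t$ fails w.p.\ at most $e^{-10L_t}=\epsilon_{t+1}$.

Assume $\cg_t$. Let $\bc=\psi_t(\hat\z^t,y)$, $\nu=\hat\z^t-\zeta^t$ and $M=\|\nu\|_*$. We have $M=0$ if $t=0$, and $M\le2\eta_{t-1}\le\eta_t/8$ otherwise. Also,
\[
\hat\z^{t+1}=\zeta^t+\xi^t+\nu+\bc+\e^t.
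\]
If $j$ is stable, then adding to $\zeta_j^t$ any subset of $\xi_j^t,\nu_j,c_j$ does not change its sign.

Suppose first that $yH(\hat\z^t)<\tau_t$. Each stable coordinate contributes exactly $\eta_t/q$ to $yH(\zeta^{t+1}+\bc)-yH(\zeta^{t+1})$, and each unstable one contributes at least $-\eta_t/q$. Hence
\[
yH(\hat\z^{t+1})\ge\eta_t(1-2\phi)-\eta_t/8-M-1\ge\eta_t/2\ge\mu_{t+1}.
\]
Otherwise $t\ge1$, $\bc=0$ and $yH(\hat\z^t)\ge\mu_t$. Only unstable coordinates contribute to
\[
H(\zeta^{t+1}+\nu)-H(\zeta^{t+1})-H(\zeta^t+\nu)+H(\zeta^t),
\]
each at most $2M/q$ in absolute value. As $M\le100\sqrt{\ln(L_t)}$ and $\phi\le3/L_t$, we get
\[
|H(\hat\z^{t+1})-H(\hat\z^t)|\le2M\phi+2/L_t\le L_t^{-1/2}=\mu_t-\mu_{t+1}.\qedhere
\]
\end{proof}

By \eqref{eq:split} and lemma \ref{lem:small}, the ideal process satisfies \eqref{eq:robust}. By induction on $t$, lemma \ref{lem:margin} gives $\Pr(yH(\z^t)<\mu_t)\le\epsilon_t$, and therefore
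\begin{equation}\label{eq:tau}
\tau_t\ge\mu_t\qquad\text{for all }1\le t\le T.
\end{equation}

\subsection{Proof}

We run gradient descent with the above $\eta_t$ and $\tau_t$. The value $\tau_0=\infty$ means that all examples take part in the first step. By fact \ref{fact:tails}, w.p.\ $1-o(1)$ the margin $\tau_0=\ln(d)$ gives the same step.

Let $Z_t$ and $C_t$ be the $m\times q$ matrices with rows $\z_i^t=W_t\x_i$ and $\bc_i^t=\psi_t(\z_i^t,y_i)$. Then
\[
W_{t+1}=W_t+\frac1dC_t^\top X,\qquad Z_{t+1}=Z_t+\frac1dXX^\top C_t.
\]

\begin{lemma}\label{lem:couple}
There are i.i.d.\ vectors $\g_i^s\sim\cn(0,I_q)$, independent of the labels and with $\g_i^0=\z_i^0$, such that w.p.\ $1-o(1)$, for all $i\in[m]$ and $t<T$,
\[
\left\|\z_i^{t+1}-\z_i^t-\bc_i^t-\xi_i^t\right\|_*\le1/L_t,\qquad\text{where }\xi_i^t=\sum_s\theta_{t,s}\g_i^s.
\]
\end{lemma}
\begin{proof}
We first expose $X$ by passes. Let $V_0=W_0^\top$ and $F_0=G_0=XV_0$. Let $P_t$ project on the column span of $V_0,\ldots,V_t$, and let $Q_t$ project on the column span of $C_0,\ldots,C_t$, with $Q_{-1}=0$. At time $t$ put
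\[
\tilde C_t=(I-Q_{t-1})C_t,\qquad U_t=\tilde C_t(\tilde C_t^\top\tilde C_t)^{-1/2}.
\]
We query $X^\top U_t$ and take the polar decomposition $(I-P_t)X^\top U_t=V_{t+1}R_t$, where $V_{t+1}$ has orthonormal columns and $R_t$ is positive definite. We then query $F_{t+1}=XV_{t+1}$.

For $s<t$, the columns of $X^\top U_s$ lie in the range of $P_t$, so $U_s^\top XV_{t+1}=0$. Also, $U_t^\top XV_{t+1}=R_t$, and the columns of $X^\top C_t$ lie in the range of $P_{t+1}$. By fact \ref{fact:cond},
\begin{equation}\label{eq:real}
F_{t+1}=U_tR_t+(I-Q_t)G_{t+1},\qquad Z_{t+1}=Z_t+\sum_{s=0}^{t+1}F_s\,\frac{F_s^\top C_t}d,
\end{equation}
where $G_0,\ldots,G_T$ are independent standard Gaussian $m\times q$ matrices, independent of the labels. In particular, $C_{t+1}$ is determined by the history. (If some $\tilde C_t$ is rank deficient, we stop and draw the remaining $G_s$ independently. The induction below shows that this has probability $o(1)$.)

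Let $\g_i^s$ be the rows of $G_s$. Let $\bar Z_t$ and $\bar C_t$ be the matrices whose $i$'th rows are the vectors $\z^t$ and $\bc^t$ of the ideal process driven by $y_i,\g_i^0,\ldots,\g_i^T$. Different rows are i.i.d. Let $\delta_t=d^{-5^{-t-1}}$. In what follows, the exponents in $q^{O(1)}$ are universal. We take $\kappa$ so small that every such factor is at most $\delta_{T-1}^{-1/20}$.

W.p.\ $1-o(1)$ all of the following hold.
\begin{enumerate}
\item For all $t$ and $i$, $\|R_t/\sqrt d-I\|\le\delta_0$ and $\|\g_i^t\|\le q$. This follows from facts \ref{fact:tails} and \ref{fact:cond}.
\item For all $A,B$ among the matrices $\bar C_s,G_s$, the matrix $A^\top B/m$ is within $\delta_0$ of its mean in Frobenius norm. This follows from Chebyshev's inequality, as $m\ge d$ and the rows have fourth moments $q^{O(1)}$.
\item For every $t<T$, at most $q^7\sqrt{\delta_t}\,m$ rows of $\bar Z_{t+1}$ have a coordinate within $\sqrt{\delta_t}$ of $0$, or a margin within $\sqrt{\delta_t}$ of $\tau_{t+1}$. By lemma \ref{lem:basic} and Markov's inequality, this fails w.p.\ $O(T/q)$.
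\end{enumerate}

\begin{claim}
Given these events, for every $t<T$ we have $\|C_t-\bar C_t\|_F\le\delta_t\sqrt m$ and
\begin{equation}\label{eq:rows}
\max_i\Big\|\z_i^{t+1}-\z_i^t-\bc_i^t-\xi_i^t-\sum_{s<t}\lambda_{t,s}\bc_i^s\Big\|\le q^{O(1)}\delta_t.
\end{equation}
\end{claim}
\begin{proof}
We have $C_0=\bar C_0$. Assume the first bound up to time $t$, and \eqref{eq:rows} at earlier times. Let $\Phi=[C_0,\ldots,C_t,G_0,\ldots,G_{t+1}]$, and define $\bar\Phi$ in the same way from the $\bar C_s$. By events 1 and 2, $\Sigma=\Phi^\top\Phi/m$ is within $q^{O(1)}\delta_t$ of $\bar\Sigma=\E\bar\Phi^\top\bar\Phi/m$.

By \eqref{eq:real}, $Z_{t+1}-Z_t=\Phi\Lambda$, where the coefficient matrix $\Lambda$ is a function of $\Sigma$, the matrices $R_s/\sqrt d$, and the number $m/d\in[1,q]$. Since the formula for $F_{s+1}$ does not involve $F_0,\ldots,F_s$, this function is an expression of bounded depth. It consists of products, sums of $O(T)$ terms, and inverses or inverse square roots of principal blocks and Schur complements of
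\[
\frac1m[C_0,\ldots,C_t]^\top[C_0,\ldots,C_t].
\]
By lemma \ref{lem:basic}, the corresponding block of $\bar\Sigma$ has its spectrum in $[q^{-5},q]$. Hence $\tilde C_t$ has full rank, and the function is $q^{O(1)}$-Lipschitz in a ball of radius $q^{-O(1)}$ around the point $\Sigma=\bar\Sigma$, $R_s/\sqrt d=I$.

At that point all $q\times q$ blocks are scalar, by lemma \ref{lem:basic}. The coefficients of $Q_sG_{s+1}$ vanish, those of $U_sR_s$ are the coefficients of $\bu^s/\sqrt\alpha$, and $F_s^\top C_t/d$ becomes $\frac m{dq}(\f^s,\bc^t)I=\theta_{t,s}I$. So at that point $\Lambda$ consists of the coefficients in \eqref{eq:split}. Since the rows of $\Phi$ have norm $q^{O(1)}$, \eqref{eq:rows} follows.

Summing \eqref{eq:rows} over time and comparing with \eqref{eq:split} gives $\|Z_{t+1}-\bar Z_{t+1}\|_F\le q^{O(1)}\delta_t\sqrt m$. So all but $q^{O(1)}\delta_tm$ rows of $Z_{t+1}$ are within $\sqrt{\delta_t}$ of the corresponding rows of $\bar Z_{t+1}$. If such a row is not among those counted in event 3, then $C_{t+1}$ and $\bar C_{t+1}$ agree on it. Therefore, if $t+1<T$,
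\[
\|C_{t+1}-\bar C_{t+1}\|_F\le q^{O(1)}\delta_t^{1/4}\sqrt m\le\delta_{t+1}\sqrt m.\qedhere
\]
\end{proof}

Since $\|\bc_i^s\|_*\le\eta_s$, the claim and lemma \ref{lem:small} bound the norm in the statement of the lemma by $L_t^{-3}+q^{O(1)}\delta_t\le1/L_t$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:gd}]
By lemma \ref{lem:couple}, w.p.\ $1-o(1)$ every example satisfies \eqref{eq:robust}. The event $\cg_{T-1}$ holds for all examples w.p.\ at least $1-m\epsilon_T=1-md^{-10}$. By lemma \ref{lem:margin} and \eqref{eq:tau}, we then have $y_ih_{W_T}(\x_i)\ge\mu_T\ge1$ for all $i$.
\end{proof}

\section{Proof of theorem \ref{thm:lower}}

In this section a {\em network} is a function of the form \eqref{eq:net}, on inputs of any dimension. It errs on $(\x,y)$ if $yh(\x)\le0$.

\begin{fact}\label{fact:vc}
Consider $m$ independent, not necessarily identically distributed, examples in $\reals^n\times\{\pm1\}$. Let $\mathrm{err}(h)$ be the fraction of them on which the network $h$ errs. Then
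\[
\E\sup_h|\mathrm{err}(h)-\E\,\mathrm{err}(h)|=O\left(\sqrt{nq\ln(2nq)/m}\right).
\]
\end{fact}

Indeed, these networks have VC dimension $O(nq\ln(2nq))$ \cite{bmm}, and the proof of the VC law of large numbers by symmetrization and chaining \cite[chapter 8]{vershynin} uses only independence.

The assumption of the theorem implies that $m\ge dq/\ln(d)$ and $T\le\log^*(d)$. Let $\Delta=d^{-\delta/3}$. For $n\le3r(T+1)$, Markov's inequality shows that the supremum in fact \ref{fact:vc} is at most $\Delta$ w.p.\ $1-O(d^{-\delta/7})$.

We append to the optimizer a forward pass on its output. By orthogonalizing the queries and adding dummy ones, we may assume the following. The backward passes are $U_1,\ldots,U_T\in\reals^{m\times r}$, and all their columns are orthonormal. The forward passes of the $T+1$ periods form matrices $V_0,\ldots,V_T\in\reals^{d\times2r}$, and all their columns are orthonormal. The output lies in the column span of $V_0,\ldots,V_T$.

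Let $F_t=XV_t$. Let $e_t$ be the least training error of a network whose input on example $i$ is the $i$'th row of $[F_0,\ldots,F_t]$. If the optimizer succeeds then $e_T=0$. On the other hand, by fact \ref{fact:cond}, $F_0$ is standard Gaussian and independent of the labels. So by fact \ref{fact:vc}, w.p.\ $1-o(1)$,
\begin{equation}\label{eq:e0}
e_0\ge1/2-\Delta.
\end{equation}

\begin{lemma}\label{lem:round}
W.p.\ $1-o(1)$, for all $t\in[T]$,
\[
e_{t-1}\ln\left(\frac1{e_t+\Delta}\right)\le\frac{9dq}{2m}+1.
\]
\end{lemma}
\begin{proof}
Fix $t$ and let $U=[U_1,\ldots,U_t]$. Let $\Gamma_s$ be the Gaussian matrix that fact \ref{fact:cond} attaches to the query $U_s$. For $s\le t$, the matrix $V_t$ is orthogonal to all forward queries that precede $U_s$, so $V_t^\top X^\top U_s=V_t^\top\Gamma_s$. Applying fact \ref{fact:cond} to the columns of $V_t$ one at a time, we get
\[
F_t=G+UA,\qquad A=[\Gamma_1,\ldots,\Gamma_t]^\top V_t-U^\top G.
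\]
Here $G$ is standard Gaussian and independent of the history $\mathcal H$ up to and including the $t$'th backward pass. The matrices $[\Gamma_1,\ldots,\Gamma_t]$ and $U^\top G$ are standard Gaussian, of sizes $d\times rt$ and $rt\times2r$. By fact \ref{fact:tails}, w.p.\ $1-e^{-\Omega(d)}$,
\[
\|A\|\le3\sqrt d.
\]

Let $\f_i$, $\bu_i$ and $\g_i$ be the $i$'th rows of $[F_0,\ldots,F_{t-1}]$, $U$ and $G$. Given $\mathcal H$, the examples $((\f_i,\bu_i,\g_i),y_i)$ are independent, and only the $\g_i$'s are random. So w.p.\ $1-O(d^{-\delta/7})$, the error of every network on these examples is within $\Delta$ of its conditional mean. By a union bound, we may assume this event and the bound on $\|A\|$ for all $t$.

Take a network that attains $e_t$. Its value on example $i$ is
\[
\varphi\left(B\f_i+\Theta(\g_i+A^\top\bu_i)\right),\qquad\text{where }\varphi(\z)=b_0+\sum_ja_j\sigma(z_j+b_j)
\]
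and $B,\Theta$ are matrices with $q$ rows. Regard $\varphi,B,\Theta$ and $A$ as fixed. For a uniform $i\in[m]$ and an independent $\g\sim\cn(0,I_{2r})$, let
\[
p=\Pr_{i,\g}\left(y_i\varphi\left(B\f_i+\Theta(\g+A^\top\bu_i)\right)\le0\right),\qquad p'=\Pr_{i,\g}\left(y_i\varphi\left(B\f_i+\Theta\g\right)\le0\right).
\]
The first expression is a network in $(\f_i,\bu_i,\g)$. Since our event holds uniformly over all networks, $p\le e_t+\Delta$. In the second, for each value of $\g$ the vector $\Theta\g$ can be absorbed in the biases, which leaves a network in $\f_i$ alone. Hence $p'\ge e_{t-1}$.

Let $\Pi$ be the projection on the row space of $\Theta$, which has dimension at most $q$. For each $i$, the Kullback--Leibler divergence between the laws of $\Theta\g$ and $\Theta(\g+A^\top\bu_i)$ is $\frac12\|\Pi A^\top\bu_i\|^2$. By the data processing inequality,
\[
p'\ln\frac1p-\ln2\le p'\ln\frac{p'}p+(1-p')\ln\frac{1-p'}{1-p}\le\frac{\|UA\Pi\|_F^2}{2m}\le\frac{q\|A\|^2}{2m}\le\frac{9dq}{2m}.
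\]
The lemma follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
Assume \eqref{eq:e0} and the conclusion of lemma \ref{lem:round}, and suppose that $e_T=0$. Let $x_t=\frac1{e_t+\Delta}$, $\beta=\frac{9dq}{2m}+2$ and $k=3/\delta$. Since $\Delta\ln(x_t)\le1$, we have
\[
x_0\le2,\qquad\ln(x_t)\le\beta x_{t-1},\qquad\ln(x_T)=\ln(d)/k.
\]
Define $w_0=2k\beta$ and $w_t=e^{w_{t-1}}$. Then $k\beta x_t\le w_t$ for all $t$, because inductively
\[
k\beta x_t\le k\beta\,e^{w_{t-1}/k}\le e^{w_{t-1}/2}e^{w_{t-1}/2}=w_t.
\]
Hence $\ln(d)\le k\beta x_{T-1}\le w_{T-1}$. Taking logarithms $T-1$ more times gives
\[
\ln^{(T)}(d)\le w_0=\frac1\delta\left(\frac{27dq}m+12\right),
\]
contrary to the assumption. So $e_T>0$ w.p.\ $1-o(1)$.
\end{proof}

\section{Proof of theorem \ref{thm:block}}

We use the parameters in \eqref{eq:schedule}, again with $L_0\ge L^*$. The optimizer can simulate additional examples, so we assume that $m=\lfloor\kappa dq/L_0\rfloor$.

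Let $n=\lfloor q/4\rfloor$, and let $\bs_i\in\{\pm1\}^n$ consist of the signs of the first $n$ coordinates of $\x_i$. It is enough to find $\bv_1,\ldots,\bv_n\in\reals^d$ for which all the margins $y_i\sum_j\bs_i(j)\inner{\bv_j,\x_i}$ are positive. Indeed, for small enough $\lambda>0$ and all $i$,
\[
\sum_{j=1}^n\Big(\big|\x_i(j)+\lambda\inner{\bv_j,\x_i}\big|-\big|\x_i(j)-\lambda\inner{\bv_j,\x_i}\big|\Big)=2\lambda\sum_{j=1}^n\bs_i(j)\inner{\bv_j,\x_i}.
\]
The left side is a network with $2n$ absolute values, or $4n$ ReLUs. A suitable $\lambda$ can be read from the forward passes.

Among the other coordinates choose disjoint blocks of sizes $d_t=\lfloor d/2^{t+2}\rfloor$, for $0\le t<T$. Let $\x_i^t$ be the projection of $\x_i$ on block $t$. The optimizer reads the $\bs_i$'s by a forward pass and starts from $\bv_j=0$. Let $S_0=[m]$, and for $t\ge1$ let $S_t$ be the set of examples whose margin after $t$ steps is below $\mu_t$. Step $t$ is a hinge loss gradient step restricted to block $t$:
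\[
\bv_j\leftarrow\bv_j+\frac{\eta_t}{nd_t}\sum_{k\in S_t}y_k\bs_k(j)\x_k^t.
\]
The step costs one backward pass, and computing the new margins costs one forward pass. The margin of example $i$ changes by
\[
\eta_t1[i\in S_t]\frac{\|\x_i^t\|^2}{d_t}+N_i^t,\qquad\text{where }N_i^t=\frac{\eta_ty_i}{nd_t}\sum_{k\in S_t\setminus\{i\}}y_k\inner{\bs_k,\bs_i}\inner{\x_k^t,\x_i^t}.
\]
W.p.\ $1-o(1)$, for all $i$ and $t$,
\begin{equation}\label{eq:good}
\frac{d_t}2\le\|\x_i^t\|^2\le2d_t,\qquad\sum_{k\ne i}\inner{\bs_k,\bs_i}^4\le4mn^2.
\end{equation}
The first bound follows from fact \ref{fact:tails}. For the second, note that for each $i$ the variables $\inner{\bs_k,\bs_i}^4/n^2$ are i.i.d., with mean at most $3$ and fourth moment $O(1)$. So it fails for a given $i$ w.p.\ $O(m^{-2})$.

Condition on the labels, the signs, the earlier blocks and $\x_i^t$. This determines $S_t$, and $N_i^t$ is then a centered Gaussian. If \eqref{eq:good} holds and $|S_t|\le\epsilon_tm$, then by Cauchy--Schwarz its variance is at most
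\[
\frac{4\eta_t^2\sqrt{\epsilon_t}\,m}{nd_t}\le2^{t+8}\alpha\eta_t^2\sqrt{\epsilon_t}\le\begin{cases}1&t=0,\\L_t^{-3}&t\ge1.\end{cases}
\]
Let $\tilde N_i^t=N_i^t$ when the conditional variance obeys the last bound, and $\tilde N_i^t=0$ otherwise. For each $i$, these variables are conditionally centered Gaussians, and their conditional variances sum to at most $2$. Let $E_t$ be the set of indices $i$ for which
\[
\sum_{s\le t}\tilde N_i^s<-\eta_t/4,\qquad\text{or}\qquad t\ge1\text{ and }|\tilde N_i^t|>L_t^{-1/2}.
\]
We have $\Pr(i\in E_t)\le e^{-\eta_t^2/64}+2e^{-L_t^2/2}\le L_{t+1}^{-11}$. By Markov's inequality, w.p.\ at least $1-\sum_{t\ge1}L_t^{-1}-o(1)\ge0.99$, \eqref{eq:good} holds and $|E_t|\le\epsilon_{t+1}m$ for all $t<T$.

On this event we show by induction that $|S_t|\le\epsilon_tm$. Suppose that this holds up to time $t$, so that $N_i^s=\tilde N_i^s$ for $s\le t$, and let $i\notin E_t$. If $i\in S_t$, its new margin is at least $\eta_t/2+\sum_{s\le t}N_i^s\ge\eta_t/4\ge\mu_{t+1}$. If $i\notin S_t$, its new margin is at least $\mu_t-L_t^{-1/2}=\mu_{t+1}$. Thus $S_{t+1}\subseteq E_t$, which completes the induction. Since $\epsilon_Tm=md^{-10}<1$, the set $S_T$ is empty, and all margins are at least $1$. \qed

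\end{document}
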